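\documentclass[12pt]{extarticle}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\GL}{\mathrm{GL}}
\DeclareMathOperator{\Span}{Span}

\title{\textbf{The Exact Overparameterization Threshold\\ of Shallow Polynomial Networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider shallow networks with $n$ inputs, one output, and a monomial activation of degree $d\ge 4$. Their functions lie in a space of dimension $N=\binom{n+d-1}{d}$. For all sufficiently large $n$, we prove that bounded spurious valleys of convex losses, and with them all strict bad local minima, disappear exactly at width $N-n^2+1$. The correction $n^2$ is the dimension of the general linear group. The threshold is unchanged if we fix any nondegenerate data distribution and vary the teacher, or fix any nonzero teacher, even a single neuron, and vary the data. We also show that valleys at infinity are absent above width $N-\binom n2$. The positive results rest on a symmetry argument for the real decompositions of a tensor. The negative results rest on a construction of real hypersurfaces whose solitary nodes impose the largest possible number of independent conditions on forms of the same degree.
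\end{abstract}

\section{Introduction}

Adding neurons to a network enlarges the class of functions it represents, and it also tends to remove obstacles to training. These two effects need not occur at the same width. A natural place to compare them is the family of \emph{shallow polynomial networks}
\begin{equation}\label{eq:model}
f_{\cW}(x)=\sum_{i=1}^r\alpha_i(w_i\cdot x)^d,\qquad \cW=(\alpha,w_1,\ldots,w_r)\in\RR^r\times(\RR^n)^r .
\end{equation}
These functions belong to the space of forms of degree $d$, whose dimension is $N=\binom{n+d-1}{d}$. Expressivity is well understood. Apart from known exceptions, the networks cover an open set of forms from width $r_{\rm thick}=\lceil N/n\rceil$ onward, and they cover all forms from a width $r_{\rm fill}\le 2r_{\rm thick}$ onward \cite[Theorem 1]{ABKPT}.

Much less is known about optimization. Venturi, Bandeira and Bruna \cite{VBB} proved that convex losses have no spurious valleys when $r\ge N$, and conjectured that a constant multiple of $r_{\rm fill}$ suffices for the square loss. Arjevani, Bruna, Kileel, Polak and Trager \cite{ABKPT} showed that spurious valleys can occur when $r<r_{\rm thick}$, and obtained sharp results for $d=2$ and for $n=2$. They posed the problem of closing the gap in the other cases, where the two bounds differ by a factor of $n$.

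In this paper we find the exact width at which bounded spurious valleys disappear, for every $d\ge4$ and all large $n$. It is
\begin{equation}\label{eq:threshold}
\binom{n+d-1}{d}-n^2+1 .
\end{equation}
The formula has a geometric explanation. At a bad minimum, the gradient of the loss in function space is a form $P$, and every active neuron is a singular point of the hypersurface $P=0$. The neurons therefore satisfy the $n^2$ equations $x_a\partial_bP=0$, and a strict minimum requires their $d$-th powers to be linearly independent. This suggests the bound $r\le N-n^2$, but leaves two difficulties. The $n^2$ equations are dependent whenever $P$ has continuous symmetries. Moreover, the bound can be attained only if there is a hypersurface with so many suitable real singular points that they satisfy no further equations. We resolve both.

The closest earlier work on the negative side concerns the truncated moment problem. There, nonnegative polynomials with finitely many zeros give lower bounds on the number of atoms in a representing measure \cite{dDS}. Di Dio and Kummer \cite{dDK} used polynomials vanishing on a grid to obtain $N-\Theta(n^{d/2+1})$ independent zeros for fixed even $d\ge4$. Inserted into Lemma~\ref{lem:trap} below, their polynomials already give the leading term of \eqref{eq:threshold} for even $d$. The exact value needs a different construction, based on polynomials that change sign. On the positive side, we know of no earlier bound below $N$ for $d\ge4$ and $n\ge3$. For bad minima of particular tensor decomposition problems, see \cite{AV,WWLMG}. For the rank threshold in the Burer--Monteiro factorization of matrices, see \cite{WW}.

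\paragraph{Summary of main results.} Let $d\ge4$ and let $n$ be large.
\begin{itemize}
\item \textbf{The exact threshold:} All convex losses are free of bounded spurious valleys if and only if $r>N-n^2$ (Theorem~\ref{thm:main}). For even $d$ and output weights fixed to one, the same threshold governs all spurious valleys of teacher-student losses (Corollary~\ref{cor:positive}).
\item \textbf{Valleys at infinity:} If $r>N-\binom n2$, there are no spurious valleys of any kind (Theorem~\ref{thm:wide}).
\item \textbf{Arbitrary data and arbitrary teachers:} At width $N-n^2$, nondegenerate bad minima occur for every nondegenerate data distribution and an open set of teachers (Theorem~\ref{thm:anydata}). They also occur for every nonzero teacher and a distribution arbitrarily close to the Gaussian in total variation (Theorem~\ref{thm:anyteacher}).
\item \textbf{Solitary nodes:} There is a real form of degree $d$ whose solitary nodes impose $N-n^2$ independent conditions on forms of degree $d$ (Theorem~\ref{thm:nodes}). This also answers a question of \cite{ABKPT} on the branch locus (Corollary~\ref{cor:branch}).
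\end{itemize}

\paragraph{Notation and preliminaries.} Let $V=\Sym^d(\RR^n)$, with the Frobenius product $\langle\cdot,\cdot\rangle_F$. We write
\[
N=\dim V,\qquad N'=\dim\Sym^{d-1}(\RR^n)=\binom{n+d-2}{d-1}.
\]
A tensor $T\in V$ is identified with the form $T(x)=\langle T,x^{\otimes d}\rangle_F$. A \emph{neuron} is an element of the closed cone $X=\{\alpha w^{\otimes d}\colon \alpha\in\RR,\ w\in\RR^n\}$, which is smooth away from the origin. For a parameter $\cW$, we set
\[
\pi(\cW)=(\alpha_1w_1^{\otimes d},\ldots,\alpha_rw_r^{\otimes d})\in X^r,\qquad \tau_r(\cW)=\sum_{i=1}^r\alpha_iw_i^{\otimes d}\in V .
\]
The image of $\tau_r$ is the set $\mathcal F_r$ of tensors of rank at most $r$. The group $\GL_n(\RR)$ acts on $V$ by $g\cdot w^{\otimes d}=(gw)^{\otimes d}$. We denote the Lie algebra of a subgroup $G$ by $\fg$.

\section{Landscape and Width}

\textbf{Section overview.} We specify the obstacles to optimization that we study and state the threshold theorem. We then split it into a positive statement about all convex losses and two negative statements about teacher-student problems.

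\subsection{Bounded valleys}

A \emph{convex loss} is a function $L=\ell\circ\tau_r$, where $\ell\colon V\to\RR$ is convex and differentiable. The main example is the \emph{teacher-student loss} $\ell(S)=\|S-T\|^2$, for a teacher $T\in V$ and an inner product on $V$. A data distribution $\mathcal D$ with finite moments of order $2d$ induces the product $\langle S,T\rangle_{\mathcal D}=\mathbb E_{x\sim\mathcal D}[S(x)T(x)]$. We call $\mathcal D$ \emph{nondegenerate} if this product is positive definite. Examples are the standard Gaussian and the empirical distribution of at least $N$ generic samples.

\begin{itemize}
\item A \emph{spurious valley} is a connected component $\cV$ of a sublevel set $\{L\le c\}$ such that some parameter has smaller loss than every point of $\cV$.
\item The valley is \emph{bounded} if $\pi(\cV)$ is bounded. We measure size on neurons because $(\alpha_i,w_i)$ can be rescaled without changing the network. Up to this convention, bounded spurious valleys correspond to the bad basins of \cite{LDS}.
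\item A \emph{bad minimum} is a local minimum that is not global. It is \emph{nondegenerate} if its neurons are nonzero and the loss, viewed as a function on $X^r$, has positive definite Hessian there.
\end{itemize}

A bad minimum that is strict as a point of $X^r$, and in particular a nondegenerate one, lies in a bounded spurious valley with nonempty interior. Some strictness is needed for a threshold to exist: for even $d$, flat bad minima that can be left without increasing the loss occur at arbitrarily large width \cite[Section 2.2]{ABKPT}.

\subsection{The threshold}

\begin{theorem}\label{thm:main}
For every $d\ge4$ there is an integer $n_0(d)\ge9$ such that the following are equivalent for all $n\ge n_0(d)$ and $r\ge1$:
\begin{enumerate}[(i)]
\item $r\ge N-n^2+1$;
\item no convex loss has a bounded spurious valley;
\item no convex loss has a nondegenerate bad minimum.
\end{enumerate}
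\end{theorem}

We have seen that (ii) implies (iii). The next two theorems give the remaining implications.

\begin{theorem}\label{thm:wide}
Assume $N'\ge2n^2$, which holds whenever $d\ge4$ and $n\ge9$. Let $L$ be a convex loss.
\begin{enumerate}[(a)]
\item If $r>N-n^2$, then $L$ has no bounded spurious valley.
\item If $r>N-\binom n2$, then $L$ has no spurious valley.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:anydata}
Let $d\ge4$, $n\ge n_0(d)$ and $1\le r\le N-n^2$. Fix any inner product on $V$ and any $\varepsilon>0$. For a nonempty open set of teachers, the teacher-student loss has a nondegenerate bad minimum $\cW$ with $L(\cW)>(1-\varepsilon)L(0)$.
\end{theorem}

Thus a student can be trapped while performing hardly better than the zero function, at a width about $n$ times $r_{\rm thick}$. In particular, the conjecture of \cite{VBB} fails for every $d\ge4$. The roles of teacher and data can also be exchanged.

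\begin{theorem}\label{thm:anyteacher}
Let $d\ge4$ and $n\ge n_0(d)$. Fix any teacher $T\ne0$, any $\varepsilon\in(0,1)$, and any width with $\max\{3,\operatorname{rank}T\}\le r\le N-n^2$. There are inputs $x_1,\ldots,x_N\in\RR^n$ such that the teacher-student loss for
\[
\mathcal D=(1-\varepsilon)\,\mathcal N(0,I)+\frac{\varepsilon}{N}\sum_{j=1}^N\delta_{x_j}
\]
has a nondegenerate bad minimum.
\end{theorem}

For teacher-student losses, unbounded valleys arise only through cancellation between large neurons. When cancellation is impossible, the threshold applies to all valleys.

\begin{corollary}\label{cor:positive}
Let $d\ge4$ be even and $n\ge n_0(d)$. Fix any inner product on $V$, and consider students $\sum_{i=1}^r(w_i\cdot x)^d$ with output weights fixed to one. The teacher-student loss is free of spurious valleys for every $T\in V$ if and only if $r>N-n^2$.
\end{corollary}

\begin{remark}
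Some restriction on $n$ is necessary in Theorem~\ref{thm:main}. For $n=2$, width $\lceil(d+1)/2\rceil$ already excludes bounded spurious valleys \cite[Section 2.2]{ABKPT}, while \eqref{eq:threshold} equals $d-2$.
\end{remark}

\section{Wide Networks}

\textbf{Section overview.} We prove Theorem~\ref{thm:wide}. A network with an unused neuron can always improve, unless it is already optimal. We therefore study families of decompositions of a fixed tensor in which no neuron can be released, and we use linear symmetries to bound their width.

\subsection{Locked decompositions}

We treat two settings at once.
\begin{enumerate}[(A)]
\item Let $\widehat V=V$, and let $G_0$ be the identity component of $\GL_n(\RR)$.
\item Let $\widehat V=V\oplus\RR$, and identify a neuron $t$ with $(t,\|t\|_F)$. Let $G_0=\RR_{>0}\cdot\mathrm{SO}(n)$, where $cO$ acts on the extra coordinate as multiplication by $c^d$.
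\end{enumerate}
In both cases $G_0$ acts linearly on $\widehat V$ and preserves $X$, and a scalar $c>0$ acts as $c^d$. The number $\dim\widehat V-\dim G_0$ equals $N-n^2$ in (A) and $N-\binom n2$ in (B).

We call $K\subset X^r$ \emph{locked} if it is a compact, relatively open subset of a fiber of the sum map $X^r\to\widehat V$, and the neurons of every tuple in $K$ are linearly independent in $V$.

\begin{proposition}\label{prop:locked}
Assume $N'\ge2n^2$ and $r>\dim\widehat V-\dim G_0$. If $K$ is locked, then $\fg_0t_1+\cdots+\fg_0t_r=\widehat V$ for every $t\in K$.
\end{proposition}

The proof exchanges symmetries for equations, at the following rate.

\begin{lemma}\label{lem:exchange}
Let $G\subset G_0$ be a closed connected subgroup containing $\RR_{>0}$, and let $E\subset\widehat V$ be a $G$-invariant subspace. Suppose that $t_i\in E$ for $i\in J$, and that a nonzero $P\in E^*$ vanishes on every $\fg t_i$. Let $G_P$ be the identity component of the stabilizer in $G$ of the line $\RR P$. Then
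\[
\dim\Span\{gt_i\colon g\in G_P,\ i\in J\}-\dim G_P\ \le\ \dim E-\dim G-1 .
\]
\end{lemma}

\begin{proof}
The space $\fg P\subset E^*$ contains $P$, since $\fg$ contains the scalars. The map $\fg\to E^*/\RR P$ has kernel $\fg_P$, so $\dim\fg P=1+\dim G-\dim G_P$. This space is $G_P$-invariant, and it annihilates each $t_i$ because $(AP)(t_i)=-P(At_i)=0$ for $A\in\fg$. Hence it annihilates the span in question.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:locked}]
Consider triples $(G,I,t)$, where $G\subset G_0$ is a closed connected subgroup containing $\RR_{>0}$, $I\subset\{1,\ldots,r\}$, and $t\in K$. Write $E_i=\Span(Gt_i)$ and $E_I=\sum_{i\in I}E_i$. Call the triple \emph{admissible} if
\begin{equation}\label{eq:admissible}
\dim E_I-|I|-\dim G\le-2\qquad\text{and}\qquad |I|\ge r-\dim G_0+\dim G .
\end{equation}
Suppose that the conclusion fails at $t\in K$. Then a nonzero functional $P$ on $\widehat V$ vanishes on all $\fg_0t_i$. By Lemma~\ref{lem:exchange} and the assumption on $r$, the triple $((G_0)_P,\{1,\ldots,r\},t)$ is admissible.

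Among all admissible triples, choose $(G,I,t)$ with $\dim G$ minimal and, subject to this, with $\sum_{i\in I}\dim E_i$ minimal. The neurons are independent, so $\dim E_I\ge|I|$ and hence $\dim G\ge2$. In both settings $r>N-n^2$ and $\dim G_0\le n^2$. Therefore
\begin{equation}\label{eq:large}
|I|\ \ge\ N-2n^2+3\ >\ N-N'+1 .
\end{equation}
We will contradict this inequality. Consider the compact set
\[
K'=\{t'\in K\colon t_i'\in E_i\text{ for all }i\in I\}.
\]
For $t'\in K'$ the triple $(G,I,t')$ is admissible, so minimality gives $\Span(Gt_i')=E_i$ for all $i\in I$.

\smallskip
\emph{Step 1: omitting one neuron.} Fix $j\in I$ and put $J=I\setminus\{j\}$. Let $t'\in K'$, and let $P\in E_I^*$ be a nonzero functional vanishing on $\fg t_i'$ for all $i\in J$. By Lemma~\ref{lem:exchange}, the triple $(G_P,J,t')$ satisfies the first inequality in \eqref{eq:admissible}. If $\dim G_P<\dim G$, it also satisfies the second, contrary to minimality. So $G$ preserves the line $\RR P$, and it follows that $P$ vanishes on $E_J$. We conclude that
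\begin{equation}\label{eq:submersion}
\sum_{i\in J}\fg t_i'=E_J\qquad\text{for every }t'\in K'.
\end{equation}
The same argument shows that $G$ preserves every line in $(E_I/E_J)^*$. Thus $G$ acts on $E_I/E_J$ by scalars.

\smallskip
\emph{Step 2: moving that neuron.} Let $u\colon\RR\to Gt_j$ be a continuous path with $u(0)=t_j$ and $u(s)-t_j\in E_J$ for all $s$. We claim that $u$ is bounded. Consider the set of $s$ for which some $t'\in K'$ has $t_j'=u(s)$. It contains $0$, and it is closed because $K'$ is compact. By \eqref{eq:submersion}, the map
\[
G^J\to E_J,\qquad (g_i)\mapsto\sum_{i\in J}g_it_i'
\]
is a submersion at the identity. A small change of $u(s)$ can therefore be compensated by small changes of the neurons in $J$, keeping the total sum fixed. The new tuple is in $K'$, since $K$ is open in its fiber. So our set is also open, and it equals $\RR$. The claim follows from compactness.

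Taking $u(s)=e^st_j$ shows that $t_j\notin E_J$. Hence there is $P_j\in E_I^*$ that vanishes on $E_J$ and has $P_j(t_j)=1$. The functionals $P_j$, $j\in I$, are linearly independent.

Since $\dim G\ge2$, we may fix a matrix $A\in\fg$ that is not scalar. By Step 1, for each $j\in I$ there is $c_j\in\RR$ such that $A-c_j\mathrm{Id}$ acts as zero on $E_I/E_{I\setminus\{j\}}$. Apply the claim to $u(s)=e^{s(A-c_j\mathrm{Id})}\cdot t_j$. Writing $t_j=\alpha_jw_j^{\otimes d}$, we obtain
\[
w_j\in H_{c_j},\qquad\text{where}\quad H_c=\Big\{w\in\RR^n\colon \sup_{s\in\RR}\|e^{s(A-c\,\mathrm{Id})}w\|<\infty\Big\}.
\]

\emph{Step 3: counting.} The subspace $H_c$ lies in the sum of the generalized eigenspaces of $A$ whose eigenvalues have real part $c$. So the sum of the $H_c$ is direct.

Suppose first that no $H_c$ equals $\RR^n$. Then the vectors $w_j$, $j\in I$, lie in a union of two complementary subspaces, of dimensions $k$ and $n-k$ with $0<k<n$. By independence of the neurons and convexity in $k$,
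\[
|I|\le\binom{k+d-1}{d}+\binom{n-k+d-1}{d}\le1+\binom{n+d-2}{d}=N-N'+1 .
\]
This contradicts \eqref{eq:large}.

Suppose instead that $H_c=\RR^n$. Then all $c_j$ equal $c$, and $B=A-c\,\mathrm{Id}$ is nonzero and diagonalizable over $\CC$ with purely imaginary eigenvalues. Each $P_j$ vanishes on $BE_I$, so the kernel of $B$ on $\widehat V$ has dimension at least $|I|$. Choose an eigenbasis of $\CC^n$ containing vectors $z,\bar z$ with eigenvalues $\pm\omega\sqrt{-1}$, where $\omega>0$. Monomials in this basis are eigenvectors of $B$, and we call the imaginary part of the eigenvalue their weight. Send a monomial $\mu$ of degree $d-1$ to $\mu z$ if its weight is nonnegative, and to $\mu\bar z$ otherwise. This produces $N'$ distinct monomials of degree $d$ with nonzero weight. So the kernel of $B$ has dimension at most $N-N'$ on $V$, and at most $N-N'+1$ on $\widehat V$. This again contradicts \eqref{eq:large}.
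\end{proof}

\subsection{Absence of spurious valleys}

We now pass from neurons to parameters. The use of a linear dependence to release a neuron goes back to \cite{VBB}.

\begin{lemma}\label{lem:fibers}
\begin{enumerate}[(i)]
\item If $F$ is a connected component of a sublevel set of $L$, or a union of connected components of a fiber of $\tau_r$, then $\pi(F)$ is closed.
\item Let $F$ be a union of connected components of $\tau_r^{-1}(S)$, and suppose that no $\alpha_i$ vanishes anywhere on $F$. Then the neurons are linearly independent at every point of $F$, and $\pi(F)$ is open in $\{t\in X^r\colon\sum_i t_i=S\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The set $F$ is closed, since fibers are semialgebraic and have finitely many components. Any parameter can be moved continuously, without changing its neurons, to one with $|\alpha_i|=\|w_i\|$ for all $i$. The map $\pi$ is proper on the closed set of such parameters. Hence $\pi(F)$ is closed.

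(ii) Suppose that $\sum_i\beta_it_i=0$ with $\beta_j=1$ at a point of $F$. Replacing each $\alpha_i$ by $(1-s\beta_i)\alpha_i$, for $s\in[0,1]$, gives a path in $F$ that ends with $\alpha_j=0$. This is excluded, so the neurons are independent. In particular they are nonzero, and $\pi$ has a continuous local section through each point of $F$. The set $\{t\in X^r\colon\sum_i t_i=S\}$ is semialgebraic, hence locally connected, and the section maps its small connected neighborhoods into $F$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wide}]
(a) Let $\cV$ be a bounded spurious valley. By Lemma~\ref{lem:fibers}, $\pi(\cV)$ is compact, so $L$ attains its minimum over $\cV$ at some $\cW^*$. This is a critical point of $L$. Put $S=\tau_r(\cW^*)$ and $Q=\nabla\ell(S)$. Since $\cV$ is spurious and $\ell$ is convex, $Q\ne0$.

The set $F=\cV\cap\tau_r^{-1}(S)$ is a union of components of the fiber. If $\alpha_i=0$ at a point of $F$, we could move $w_i$ to a vector with $Q(w_i)\ne0$ and then lower the loss by changing $\alpha_i$. This contradicts the choice of $\cW^*$. By Lemma~\ref{lem:fibers}, $\pi(F)$ is therefore locked in setting (A). Proposition~\ref{prop:locked} shows that the differential of $\tau_r$ at $\cW^*$ is surjective. Criticality now gives $Q=0$, a contradiction.

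(b) We first show that every connected component $F$ of every fiber $\tau_r^{-1}(S)$ contains a point where some $\alpha_i$ vanishes. Otherwise, let $K$ be the set of minimizers of $\sum_i\|t_i\|_F$ on the closed set $\pi(F)$. It is nonempty, and by Lemma~\ref{lem:fibers} it is locked in setting (B). By Proposition~\ref{prop:locked}, a small perturbation of a tuple in $K$ lowers $\sum_i\|t_i\|_F$ while keeping $\sum_it_i=S$. The perturbed tuple is still in $\pi(F)$, a contradiction.

Components of fibers are semialgebraic, hence path connected. Starting from any $\cW$ with $\tau_r(\cW)=S$, we can thus release a neuron and use it to follow the segment from $S$ to $S+t$, for any $t\in X$. Repeating this, we can follow any polygonal path in $V$ that starts at $S$ and has edge vectors in $X$.

Now let $\cW$ lie in a component $\cV$ of a sublevel set, and suppose that $L(\cW')<L(\cW)$. Then $\nabla\ell(S)\ne0$. Since $X$ spans $V$, a short segment with direction in $X$ leads from $S$ into the open convex set $\{\ell<\ell(S)\}$. Any two points of this set are joined inside it by a polygonal path with edge vectors in $X$. So $\cV$ contains a parameter that represents $\tau_r(\cW')$, and $\cV$ is not spurious.
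\end{proof}

\section{Hypersurfaces with Solitary Nodes}

\textbf{Section overview.} We construct the forms that will serve as gradients at bad minima. We first find a polynomial in a bounded number of variables whose local minima are in general position and have integer values. We then add many copies in separate variables and keep the minima that lie on one level.

\vspace{0.8em}

We call a vector $w\ne0$ a \emph{solitary node} of $P\in V$ if $\nabla P(w)=0$ and $\nabla^2P(w)$ is positive semidefinite with kernel $\RR w$. For $w=(1,z)$, this says that $z$ is a nondegenerate local minimum of $P(1,\cdot)$ with value zero.

\begin{theorem}\label{thm:nodes}
For every $d\ge4$ and all sufficiently large $n$, there is a form $P\in V$ that takes a negative value and has $N-n^2$ solitary nodes $w_i$ whose powers $w_i^{\otimes d}$ are linearly independent.
\end{theorem}

We take $n_0(d)\ge9$ to be such that this holds for all $n\ge n_0(d)$. The number $N-n^2$ cannot be increased, by Theorem~\ref{thm:wide} and Lemma~\ref{lem:trap} below.

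The property sought is a real version of projective rigidity, which is known for special nodal hypersurfaces such as the Segre cubic and the Burkhardt quartic \cite{Sticlaru}. Sums of polynomials in separate variables are a classical source of many nodes \cite{Chmutov,Goryunov}. Here we must also control the signature of the nodes and all their equations of degree $d$.

\subsection{A building block}

For a polynomial $f$ of degree $d$ in $y=(y_1,\ldots,y_k)$, let $f_e$ be its homogeneous part of degree $e$. Set
\[
\widehat f=f-\tfrac1d\,y\cdot\nabla f .
\]
This polynomial agrees with $f$ at critical points. Its degree is at most $d-1$, and its part of degree $d-1$ is $f_{d-1}/d$.

\begin{lemma}\label{lem:block}
Let $d\ge4$, $k\ge2$ and $2^k\ge\binom{k+d}{d}$. There are $f\in\RR[y_1,\ldots,y_k]$ of degree $d$ and a finite set $A$ of nondegenerate local minima of $f$ such that:
\begin{enumerate}[(i)]
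\item the polynomials of degree at most $d$ vanishing on $A$ are spanned by the $\partial_bf$ and the $y_a\partial_bf$;
\item the forms $f_{d-1}$, $\partial_bf_d$ and $y_a\partial_bf_d$, for $1\le a,b\le k$, are linearly independent;
\item $f$ takes integer values on $A$ and is not constant there.
\end{enumerate}
\end{lemma}

\begin{proof}
We use Harris's monodromy method for proving uniform position \cite{Harris79,Harris80}. Let $\mathcal P$ be the Zariski open set of complex polynomials of degree $d$ for which the forms $\partial_bf_d$ have no common nonzero root. These forms are then a regular sequence. The variety
\[
\mathcal C=\{(f,a)\in\mathcal P\times\CC^k\colon\nabla f(a)=0\}
\]
is smooth, and its projection to $\mathcal P$ is finite of degree $D=(d-1)^k$. It is a covering over the dense open set $\mathcal P^\circ$ of polynomials with only nondegenerate critical points.

We claim that the monodromy group of this covering is the full symmetric group. For $a\ne a'$, the linear map $f\mapsto(\nabla f(a),\nabla f(a'))$ is surjective. The space of polynomials with two distinct marked critical points is therefore open in a vector bundle over an irreducible base. So it is irreducible, and the group is $2$-transitive.

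Next consider the linear space of $f$ with $\nabla f(0)=0$ and $\nabla^2f(0)e_1=0$. A general member lies in $\mathcal P$, has Hessian of corank one at the origin, and has a nonzero coefficient of $y_1^3$. The origin is then a critical point of multiplicity two. Our linear space contains all cubic forms, so $f\mapsto\nabla f(a)$ is surjective on it for each $a\ne0$. By Sard's theorem, the other critical points of a general member are nondegenerate. Since $\mathcal C$ is smooth, the two sheets meeting at the double point are exchanged by a small loop, which fixes the other sheets. A $2$-transitive group containing a transposition is the full symmetric group. This proves the claim.

For $f\in\mathcal P^\circ$, the ideal $(\partial_1f,\ldots,\partial_kf)$ is radical. The leading forms of its generators are a regular sequence, so an element of degree $e$ in the ideal is a combination of the generators with coefficients of degree at most $e-d+1$. Moreover, these leading forms have no linear syzygies. The $D$ critical points thus impose exactly
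\[
h=\binom{k+d}{d}-k(k+1)
\]
conditions on polynomials of degree at most $d$, and some $h$ of them impose independent conditions. By the claim, the finite cover of $\mathcal P^\circ$ formed by ordered $h$-tuples of distinct critical points is irreducible. The tuples that impose dependent conditions form a proper subvariety, whose image in $\mathcal P^\circ$ is again a proper subvariety. Hence, for general $f$, \emph{every} set $A$ of $h$ critical points satisfies (i). Property (ii) also holds for general $f$.

Choose such an $f$ with real coefficients, close to $\sum_b(y_b^2-1)^2$. It has at least $2^k\ge h$ nondegenerate local minima, and we let $A$ consist of $h$ of them. These points depend smoothly on $f$. The map sending $f$ to the corresponding $h$ critical values has differential $q\mapsto q|_A$, which is surjective. So a small perturbation makes these values rational while preserving (i) and (ii). Multiplying $f$ by a positive integer makes them integers. Finally, if $f$ were constant on $A$, then $\widehat f$ minus a constant would vanish on $A$, contrary to (i) and (ii).
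\end{proof}

\subsection{Sums of blocks}

Fix $k$ such that Lemma~\ref{lem:block} applies to both $k$ and $k+1$. Fix one pair $(f,A)$ for each, and call these the two \emph{types}. Let $M$ be twice the largest value of $f(u)-f(v)$ over both types and all $u,v\in A$.

Split the variables $y\in\RR^{n-1}$ into blocks $y^{(j)}$ of size $k$ or $k+1$. Write $(f^{(j)},A_j)$ for the type of block $j$, and choose a base point $a=(a^{(j)})_j$ in $\Omega=\prod_jA_j$. For all large $n$, we can arrange that each point of each of the two sets $A$ occurs at least $d(M+1)$ times among the $a^{(j)}$. Define
\[
p(y)=\sum_j\big(f^{(j)}(y^{(j)})-f^{(j)}(a^{(j)})\big),\qquad Z=\{y\in\Omega\colon p(y)=0\}.
\]
Every point of $Z$ is a nondegenerate local minimum of $p$ with value zero. Also, $p$ is negative somewhere on $\Omega$, by Lemma~\ref{lem:block}(iii).

Put $\varphi_j=\widehat{f^{(j)}}(y^{(j)})-f^{(j)}(a^{(j)})$. For a set $\Lambda$ of blocks, let
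\[
\Phi_\Lambda=\sum_{j\in\Lambda}\varphi_j,\qquad\Omega_\Lambda=\prod_{j\in\Lambda}A_j,\qquad Z_\Lambda=\{y\in\Omega_\Lambda\colon\Phi_\Lambda(y)=0\}.
\]
We omit the subscript when $\Lambda$ contains all blocks, so that $\Phi=p$ on $\Omega$. Call $\Lambda$ \emph{rich} if each point of each type occurs at least $M$ times among the $a^{(j)}$ with $j\in\Lambda$. After removing any $d$ blocks, we can still find $d$ disjoint rich sets. The sets $Z_\Lambda$ resemble slices of the Boolean cube \cite{Filmus}, and we begin with their additive equations.

\begin{lemma}\label{lem:additive}
Let $\Lambda$ be rich. If a function $\psi=\sum_{j\in\Lambda}\psi_j(y^{(j)})$ vanishes on $Z_\Lambda$, then it agrees on $\Omega_\Lambda$ with a scalar multiple of $\Phi_\Lambda$.
\end{lemma}

\begin{proof}
Permuting blocks of the same type preserves $Z_\Lambda$. Let $i,j$ be two blocks of type $(f,A)$, and let $u\ne v$ be points of $A$. Some permutation of the base point has entries $u,v$ in positions $i,j$. Swapping them gives $\psi_i(v)-\psi_i(u)=\psi_j(v)-\psi_j(u)$. We denote this common difference by $\Delta(u,v)$.

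Fix $u,v\in A$ with $m=f(v)-f(u)>0$. Let $(f',A')$ be either type, and take $u',v'\in A'$ with $m'=f'(v')-f'(u')\ge0$. Starting from the base point, change $m'$ entries from $u$ to $v$, and $m$ other entries from $v'$ to $u'$. This is possible because $m+m'\le M$, and the result lies in $Z_\Lambda$. Therefore $\Delta(u',v')=\lambda m'$, where $\lambda=\Delta(u,v)/m$. So $\psi-\lambda\Phi_\Lambda$ is constant on $\Omega_\Lambda$, and it vanishes at the base point.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nodes}]
Let $P$ be the homogenization of $p$. It suffices to show that the polynomials of degree at most $d$ vanishing on $Z$ form a space of dimension at most $n^2$.

\smallskip
\emph{Step 1: a basis.} For each block $j$, choose a basis of the polynomials of degree at most $d$ in $y^{(j)}$ whose elements have linearly independent leading forms. By Lemma~\ref{lem:block}(ii), we may include $1$, $\varphi_j$, and the polynomials listed in Lemma~\ref{lem:block}(i). Call these last ones \emph{null}. The other basis elements are linearly independent on $A_j$. Subtracting constants, we may assume that every nonconstant basis element vanishes at $a^{(j)}$.

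The products of one basis element from each block, of total degree at most $d$, form a basis of $\RR[y]_{\le d}$. A block of size $k_j$ has $k_j$ null elements of degree $d-1$ and $k_j^2$ of degree $d$. No product has two null factors. So the number of products with a null factor is
\[
\sum_j\big(k_j(1+n-1-k_j)+k_j^2\big)=n(n-1).
\]
These products vanish on $\Omega$. The remaining products are linearly independent on $\Omega$, and we let $\mathcal R$ be their span. We will show that every $q\in\mathcal R$ vanishing on $Z$ agrees on $\Omega$ with $\Phi$ times an affine function. This accounts for at most $n$ further dimensions, as required.

\smallskip
\emph{Step 2: separating blocks.} Write $q=\sum_Jq_J$, where $q_J$ collects the products whose nonconstant factors come exactly from the blocks in $J$. Let $e$ be the largest size of a set $J$ with $q_J\ne0$, so that $e\le d$. If $e\le1$, we are done by Lemma~\ref{lem:additive}. Suppose that $e\ge2$, and let $\Lambda_1,\ldots,\Lambda_e$ be disjoint rich sets.

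Choose points $z_i\in Z_{\Lambda_i}$. For $\Gamma\subset\{1,\ldots,e\}$, let $z_\Gamma$ equal $z_i$ on $\Lambda_i$ for $i\in\Gamma$, and equal $a$ on all other blocks. Then $z_\Gamma\in Z$. In the alternating sum $\sum_\Gamma(-1)^{e-|\Gamma|}q(z_\Gamma)=0$, a term $q_J$ survives only if $J$ lies in $\bigcup_i\Lambda_i$ and meets every $\Lambda_i$. By the choice of $e$, it follows that
\[
Q=\sum_{j_1\in\Lambda_1,\ldots,j_e\in\Lambda_e}q_{\{j_1,\ldots,j_e\}}\quad\text{vanishes on}\quad Z_{\Lambda_1}\times\cdots\times Z_{\Lambda_e}.
\]

Let $U_i$ be the span of the nonconstant, non-null basis elements of the blocks in $\Lambda_i$, so that $Q\in U_1\otimes\cdots\otimes U_e$. By Lemma~\ref{lem:additive}, the restriction of $U_i$ to $Z_{\Lambda_i}$ has kernel $\RR\Phi_{\Lambda_i}$. In the basis of $U_i$, replace one of the $\varphi_j$ by $\Phi_{\Lambda_i}$. This change involves only elements of degree $d-1$, so $Q$ remains a combination of products of total degree at most $d$. The products with no factor $\Phi_{\Lambda_i}$ are linearly independent on $\prod_iZ_{\Lambda_i}$. Hence every product occurring in $Q$ has such a factor.

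\smallskip
\emph{Step 3: comparing degrees.} A product with such a factor has degree at least $(d-1)+(e-1)$. If $e\ge3$, this forces $Q=0$. But we can choose the $\Lambda_i$ to separate the elements of a set $J$ with $|J|=e$ and $q_J\ne0$, and then $Q\ne0$. So $e=2$, and
\[
Q=\Phi_{\Lambda_1}\,l''+l'\,\Phi_{\Lambda_2},
\]
where $l'\in U_1$ and $l''\in U_2$ are affine functions. For any two blocks $i\ne j$, we deduce that
\[
q_{\{i,j\}}=\varphi_i\,l_{ji}+l_{ij}\,\varphi_j,
\]
where $l_{ji}$ is an affine function of $y^{(j)}$ vanishing at $a^{(j)}$. This expression is unique because $d-1>1$. Given blocks $i,i'\ne j$, we can choose $\Lambda_1\ni i,i'$ and $\Lambda_2\ni j$, which shows that $l_{ji}=l_{ji'}$. Write $l_j$ for this common function and put $l=\sum_jl_j$. Then $q-\Phi l$ is a sum of functions of single blocks, and it vanishes on $Z$. By Lemma~\ref{lem:additive}, $q=\Phi\cdot(l+\lambda)$ on $\Omega$ for some $\lambda\in\RR$.
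\end{proof}

\section{Teacher-Student Problems}

\textbf{Section overview.} We turn solitary nodes into bad minima, first by choosing the teacher and then by choosing the data. We also treat networks with fixed output weights and draw a consequence for the branch locus.

\subsection{Arbitrary data}

The next lemma is a local version of the certificates used for moment problems in \cite{dDS,dDK}. It requires $P$ to be nonnegative only near the neurons.

\begin{lemma}\label{lem:trap}
Let $w_1,\ldots,w_r$ be solitary nodes of $P$ with linearly independent $d$-th powers, and let $S=\sum_i\alpha_iw_i^{\otimes d}$ with all $\alpha_i>0$. Suppose that a teacher $T$ and an inner product $\langle\cdot,\cdot\rangle$ satisfy
\begin{equation}\label{eq:residual}
\langle S-T,w^{\otimes d}\rangle=c\,P(w)\qquad\text{for all }w\in\RR^n,
\end{equation}
for some $c>0$. Then $(\alpha,w_1,\ldots,w_r)$ is a nondegenerate local minimum of the teacher-student loss, with positive value.
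\end{lemma}

\begin{proof}
Nearby neurons can be written as $(\alpha_i+\beta_i)(w_i+v_i)^{\otimes d}$ with $v_i\perp w_i$. If $S'$ is their sum, then
\[
\|S'-T\|^2-\|S-T\|^2=\|S'-S\|^2+2c\sum_i(\alpha_i+\beta_i)P(w_i+v_i).
\]
The right side has no linear term in $(\beta,v)$. Its quadratic term is
\[
\|\dot S\|^2+c\sum_i\alpha_i\,v_i^\top\nabla^2P(w_i)\,v_i,
\]
where $\dot S$ is the linear part of $S'-S$. This is nonnegative. If it vanishes, then all $v_i=0$, and $\dot S=\sum_i\beta_iw_i^{\otimes d}=0$ gives $\beta=0$. Finally, $S\ne T$ because $P\ne0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:anydata}]
Take $P$ and $r$ of the nodes from Theorem~\ref{thm:nodes}, and let $S=\sum_iw_i^{\otimes d}$. Define $P^\sharp\in V$ by $\langle P^\sharp,w^{\otimes d}\rangle=P(w)$, and put $T=S-cP^\sharp$. Lemma~\ref{lem:trap} gives a nondegenerate local minimum with loss $c^2\|P^\sharp\|^2$, while $L(0)=\|S\|^2+c^2\|P^\sharp\|^2$.

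Choose $w_0$ with $P(w_0)<0$, scaled so that $\|w_0^{\otimes d}+P^\sharp\|<\|P^\sharp\|$. The single neuron $c\,w_0^{\otimes d}$ has loss $c^2\|w_0^{\otimes d}+P^\sharp\|^2+O(c)$. For large $c$, our minimum is therefore bad, and its loss exceeds $(1-\varepsilon)L(0)$. By nondegeneracy and the implicit function theorem, these properties persist for all nearby teachers.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\begin{proof}[Proof of Corollary~\ref{cor:positive}]
Both networks in the preceding proof can be written with output weights one. So spurious valleys occur when $r\le N-n^2$.

Let $r>N-n^2$. Since $d$ is even, $\sum_i\|w_i\|^d$ is a linear function of $\sum_iw_i^{\otimes d}$, so the sublevel sets of the loss are compact. Suppose that there is a spurious valley. Let $S$ be the tensor at a point that minimizes the loss over this valley, and put $Q=\nabla\ell(S)$. Criticality gives $\langle Q,S\rangle_F=0$. A better student $S'$ satisfies $\langle Q,S'-S\rangle_F<0$, so $Q(w)<0$ for some $w$.

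Let $K\subset X^r$ be the compact set of tuples that come from the valley and sum to $S$. None of them has a zero neuron, since growing it in the direction $w$ would lower the loss. None has a linear dependence $\sum_i\beta_it_i=0$ either: after normalizing $\max_i\beta_i=1$, the path $(1-s\beta_i)^{1/d}w_i$ would lead to a zero neuron. Away from the origin, $w\mapsto w^{\otimes d}$ is a local homeomorphism to $X$. Hence $K$ is open in its fiber, as in Lemma~\ref{lem:fibers}, and it is locked in setting (A). Proposition~\ref{prop:locked} and criticality give $Q=0$, a contradiction.
\end{proof}

\subsection{Arbitrary teachers}

We now solve \eqref{eq:residual} for the data distribution. For suitable residuals $R=S-T$, the only obstruction is one sign condition.

\begin{lemma}\label{lem:halfspace}
Let $R\in V$ be an irreducible form that takes both signs. Every $Q\in V$ with $\langle Q,R\rangle_F>0$ can be written as $Q=\sum_{j=1}^NR(x_j)\,x_j^{\otimes d}$ with $x_j\in\RR^n$.
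\end{lemma}

\begin{proof}
Let $\mathcal K$ be the convex cone generated by the tensors $R(x)x^{\otimes d}$. Its dual cone consists of the forms $F\in V$ with $RF\ge0$ on $\RR^n$. Such an $F$ vanishes at every smooth real zero of $R$. These zeros are Zariski dense in the hypersurface $R=0$, because $R$ is irreducible and changes sign \cite[Theorem 4.5.1]{BCR}. So $F$ is a nonnegative multiple of $R$.

The closure of $\mathcal K$ is therefore the half-space $\{\langle\cdot,R\rangle_F\ge0\}$. By convexity, $\mathcal K$ contains the interior of this half-space. Carath\'eodory's theorem writes $Q$ as a nonnegative combination of $N$ generators, and the coefficients can be absorbed by rescaling the $x_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:anyteacher}]
Changing the signs of $T$ and of all output weights if necessary, assume that $T(x_0)>0$ for some $x_0$. Take $P$ from Theorem~\ref{thm:nodes} and $w_0$ with $P(w_0)<0$. For the matrix $g=w_0x_0^\top$, we have
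\[
\langle P\circ g,T\rangle_F=P(w_0)\,T(x_0)<0 .
\]
The inequality persists for a nearby invertible $g$. Replacing $P$ by $P\circ g$ and its nodes by their images under $g^{-1}$, we may assume that $\langle P,T\rangle_F<0$.

Choose $r$ of these nodes, with $w_1,w_2,w_3$ linearly independent. This is possible because the $d$-th powers of vectors in a plane span only $d+1$ dimensions. For $\alpha\in\RR_{>0}^r$, put $S=\sum_i\alpha_iw_i^{\otimes d}$ and $R=S-T$.

The form $R$ takes both signs for a nonempty open set of $\alpha$. This is clear for odd $d$. For even $d$, choose $\alpha$ so that $S$ is not proportional to $T$. On the dense set $\{S>0\}$, the ratio $T/S$ is nonconstant and somewhere positive. So it takes values on both sides of some $s>0$, and we replace $\alpha$ by $s\alpha$.

The form $R$ is also irreducible for general $\alpha$. Indeed, the forms that are reducible over $\CC$ make up a Zariski closed cone, and the span of $T$ and the $w_i^{\otimes d}$ contains the irreducible Fermat form $w_1^{\otimes d}+w_2^{\otimes d}+w_3^{\otimes d}$. Fix $\alpha$ with both properties.

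Since $\langle P,R\rangle_F=-\langle P,T\rangle_F>0$, for large $c$ Lemma~\ref{lem:halfspace} applies to
\[
Q=\frac N\varepsilon\Big(cP-(1-\varepsilon)\,\mathbb E_{x\sim\mathcal N(0,I)}\big[R(x)x^{\otimes d}\big]\Big).
\]
The resulting points define a nondegenerate distribution $\mathcal D$ with $\mathbb E_{x\sim\mathcal D}[R(x)x^{\otimes d}]=cP$, which is \eqref{eq:residual}. Lemma~\ref{lem:trap} gives a nondegenerate local minimum with positive loss. It is bad because $r\ge\operatorname{rank}T$.
\end{proof}

\subsection{The branch locus}

For $r\ge r_{\rm thick}$, the \emph{branch locus} ${\rm Br}(\tau_r)$ is the image of the set where the differential of $\tau_r$ is not surjective. It is shown in \cite[Section 2.1]{ABKPT} that this locus contains $\mathcal F_{r_{\rm thick}-1}$, with equality if $d=2$ or $n=2$. Whether equality always holds is left open there.

\begin{corollary}\label{cor:branch}
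If $d\ge4$, $n\ge n_0(d)$, $n>d!$ and $r\ge N-n^2$, then ${\rm Br}(\tau_r)$ has larger dimension than $\mathcal F_{r_{\rm thick}-1}$.
\end{corollary}

\begin{proof}
With the nodes from Theorem~\ref{thm:nodes}, let $U=\Span\{w_i^{\otimes d}\}$ and $S=\sum_iw_i^{\otimes d}$. At a network whose weight vectors are nodes or zero, $P$ annihilates the image of the differential. So ${\rm Br}(\tau_r)$ contains $U$, and hence $\GL_n(\RR)\cdot U$.

Suppose that a matrix $A\in\mathfrak{gl}_n$ satisfies $A\cdot S\in U$. The form $w\mapsto\nabla P(w)\cdot Aw$ annihilates $U$, and pairing it with $A\cdot S$ gives $\sum_i(Aw_i)^\top\nabla^2P(w_i)(Aw_i)=0$. Thus every $w_i$ is an eigenvector of $A$. Since $N-n^2>N-N'+1$, the first count in Step 3 of Proposition~\ref{prop:locked} shows that $A$ is scalar. Therefore
\[
\dim{\rm Br}(\tau_r)\ \ge\ \dim(U+\mathfrak{gl}_n\cdot S)\ =\ N-1 .
\]
On the other hand, $\dim\mathcal F_{r_{\rm thick}-1}\le n(\lceil N/n\rceil-1)$, which is at most $N-2$ unless $N\equiv1\pmod n$. Since $n$ divides $d!\,N$, this congruence is impossible for $n>d!$.
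\end{proof}

\section{Conclusions}

For every degree $d\ge4$ and large input dimension, we found the exact width at which shallow polynomial networks lose their bounded spurious valleys. The largest width that admits such a valley is the dimension of the ambient function space minus the dimension of the group of linear changes of input. Restricting to Gaussian data does not lower it, and neither does restricting to a teacher with one neuron.

Several questions remain open. For unbounded valleys with trainable output weights, our results place the threshold between $N-n^2+1$ and $N-\binom n2+1$, but do not determine it. Our construction gives no explicit value of $n_0(d)$, and neither of our arguments covers cubic activations. Finally, the bad minima constructed here are stable under perturbation, but we have not estimated how often gradient descent reaches them from a random initialization.

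\end{document}
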